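# CFLIT with Computation Pauses: Sharp Regret Asymptotics for Online Subcarrier Allocation in I.I.D. Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coexisting federated learning and information transfer (CFLIT) system of Lin, Liu and Zhang, an access point gives $d$ resource blocks to each of $T$ learning rounds and all other blocks to data users. Their online threshold rule nearly matches the offline optimum in simulations. However, their allocation problem leaves no time between rounds for local computation. We require a pause of $\Delta$ symbols between rounds and determine the least regret of any online policy, including its leading constant. Regret is the expected data throughput lost relative to the offline optimum. We assume Rayleigh fading that is i.i.d. across symbols, a fixed number of subcarriers, a fixed load, $T\ge2$, a horizon polynomial in $d$, and $\Delta/\ln d\to\infty$ as $d\to\infty$.

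Without pauses, logarithmic regret is achievable. With pauses $\Delta\ll d^{2/3}$, the least regret has order $T\sqrt{\Delta\ln(d/\Delta^{3/2})}$. For $\Delta\gg d^{2/3}$, it has order $Td^{1/3}\ln\min\{T,\Delta/d^{2/3},d^{1/3}\}$, so a single long pause already forces regret of order $d^{1/3}$. The proof reduces the offline problem to an elastic chain in a Gaussian potential. A linear-time online algorithm attains the bound. We also determine when the original threshold rule, adapted to pauses, attains it.

## I. Introduction

Federated learning (FL) alternates between local computation and model aggregation [2]. With over-the-air aggregation in an orthogonal frequency division multiplexing (OFDM) uplink, a model with $d$ parameters occupies $d$ resource blocks (RBs) per round [3]. These RBs are taken from information transfer (IT) devices. The two services can be combined by coding [4] or by scheduling. Lin, Liu and Zhang [1] take the second approach in their CFLIT framework. They first choose the number of local updates and the number of rounds $T$. They then give FL the $dT$ RBs on which the IT channels are weakest. Since future channels are unknown, they select these RBs by a fixed threshold.

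How close can an online rule come to the offline optimum? As posed in [1], the allocation problem is a multi-secretary problem, whose regret is well understood. With $n$ candidates, it is $\Theta(\ln n)$ for densities bounded above and below [5], [6], and $O(1)$ for finitely many types [7]. Gaps in the support can raise it to order $\ln^2n$ [9], or to a power of $n$ if the density vanishes at the gap [8]. Rayleigh fading has no such gaps, so this literature suggests that the regret can be made logarithmic.

The learning protocol, however, imposes a constraint that the allocation problem in [1] omits. Round $t+1$ cannot be uploaded until round $t$ has been aggregated, the model has been broadcast, and the local updates have been computed. Such delays are standard in latency models of FL [10]. Online selection in which every acceptance blocks later arrivals is studied in [11], [12], with constant-factor guarantees against the offline optimum. Here blocking occurs once per $d$ acceptances, the competitive ratio tends to one, and the question is the size of the additive gap. To our knowledge, this gap has not been determined before.

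In this paper, we determine it for i.i.d. fading as $d\to\infty$, with a fixed load, a fixed number of subcarriers, a polynomial horizon, and pauses $\Delta\gg\ln d$. The contributions are as follows.

- *A sharp lower bound for all online policies:* We give one asymptotic formula for the least regret, valid for every $T\ge2$ in this regime. For $\Delta\gg d^{2/3}$, the regret per round is at least of order $d^{1/3}$. It grows logarithmically with $T$ until $T$ reaches $\min\{\Delta,d\}/d^{2/3}$.

- *A matching algorithm:* Fixing the pauses in advance and updating the threshold within each round attains the bound, including its constant.

- *The room for improvement in the CFLIT rule:* Adapted to pauses, the fixed threshold of [1] is asymptotically optimal if and only if $\sqrt{dT}$ is negligible compared with the least regret. When $\Delta\ge d^{2/3+\epsilon}$ for a fixed $\epsilon>0$, this means $T\gg d^{1/3}/\ln^2d$.

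The limiting object for long pauses is a curve in a Brownian potential. Otto, Palmieri and Wagner [13] proved that its optimal value grows as $a^*T\ln T$, and Otto and Palmieri [14] sharpened the error term. Closely related work includes [15]–[17]. That growth law and the decomposition of a curve by scales come from this literature. Our contribution is the reduction of online allocation to such a model, and the analysis of the finite-range potential that pauses produce. We include a short proof of the growth law in expectation because it also gives numerical bounds on $a^*$.

Section II formulates the problem. Section III gives the regret formula, and Section IV analyzes the two online rules. Section V evaluates examples, and Section VI concludes.

*Notations:* We write $x^+=\max\{x,0\}$, and $x\sim y$ if $x/y\to1$. For a Brownian motion $W$ and a finite union of intervals $Q$, $W(Q)$ is the total increment of $W$ over $Q$, and $|Q|$ is the length of $Q$. Symbol $s$ is identified with the interval $(s-1,s]$. The constant $C$ may change between lines and does not depend on $d$, $T$ or $\Delta$.

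## II. System Model and Problem Formulation

### A. IT Model

There are $S$ OFDM symbols, $M$ subcarriers and $N$ IT devices. Device $n$ has channel coefficient $g_{n,m,s}$ with law $\mathcal{CN}(0,1)$ on RB $(m,s)$. The vectors $(g_{n,1,s},\dots,g_{n,M,s})$ are complex Gaussian and i.i.d. over $(n,s)$. Correlation across subcarriers is arbitrary.

An RB left to IT goes to the strongest device. Giving it to FL therefore costs

$$c_{m,s}=\log_2\Big(1+\theta\max_n|g_{n,m,s}|^2\Big)$$

bits, where $\theta>0$ is the effective signal-to-noise ratio. The cost has distribution function $F(z)=(1-e^{-(2^z-1)/\theta})^N$ for $z\ge0$. Its density $f$ is bounded, and is continuous and positive on $(0,\infty)$.

### B. Over-the-Air FL Model

The learning task requires $T$ rounds of $d$ RBs each. We treat $T$ as given, so the results do not depend on any particular convergence bound. Broadcasting and local computation take $\Delta$ symbols per round, during which IT may use the whole uplink.

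**Definition 1** (Schedule). A schedule consists of sets $\Phi_1,\dots,\Phi_T$ of $d$ RBs each. For every $t<T$, the last symbol of $\Phi_t$ precedes the first symbol of $\Phi_{t+1}$, with at least $\Delta$ symbols strictly between them.

The loss of a schedule and its average IT rate are

$$L=\sum_{t=1}^T\sum_{(m,s)\in\Phi_t}c_{m,s},\qquad R_{\rm avg}=\frac1{MS}\Big(\sum_{m,s}c_{m,s}-L\Big).$$

### C. Problem Formulation

Let $L_{\rm off}$ be the least loss of a schedule when all channels are known in advance. An *online policy* allocates symbol $s$ using only the channels up to and including $s$, and possibly independent randomness. It must produce a schedule almost surely. Maximizing the expected IT rate is equivalent to

$$\text{(P1):}\qquad \mathrm{Reg}^*=\inf_{\text{online policies}}\mathbb E[L]-\mathbb E[L_{\rm off}].$$

We define the number of symbols outside the pauses, their number per round, and the load by

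$$S_0=S-(T-1)\Delta,\qquad w=\frac{S_0}T,\qquad p=\frac d{Mw}.$$

## III. Regret Analysis

In this section, we first bound the loss of every online policy by a deterministic quantity $L_0$. We then determine how far the offline optimum falls below $L_0$.

### A. Assumptions and Preliminaries

All limits are taken as $d\to\infty$ under the following assumptions.

**Assumption 1:** *The parameters $M,N,\theta$, the channel law and the load $p\in(0,1)$ are fixed.*

**Assumption 2:** *$T\ge2$, $\ln S=O(\ln d)$, and $\Delta/\ln d\to\infty$.*

Let $\lambda=F^{-1}(p)$ and $\xi_s=\sum_m(\lambda-c_{m,s})^+$. Denote the mean and variance of $\xi_s$ by $\bar\xi$ and $\sigma^2$. With positive probability all $M$ costs of a symbol are below $\lambda$, and with positive probability all are above it. Hence both $\xi_s$ and the number of costs below $\lambda$ have positive variance. Set

$$H(y)=\int_0^yF^{-1}(z)\,dz,\qquad L_0=dT\lambda-S_0\bar\xi=MS_0H(p).$$

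We also use the scales

$$\kappa=\frac{Mp^2}{wf(\lambda)},\qquad \rho=\Big(\frac{2\sigma^2}{\kappa^2}\Big)^{1/3},\qquad \chi=\frac1p\Big(\frac{4\sigma^4f(\lambda)}{M^2}\Big)^{1/3}.$$

Thus $\rho=\Theta(d^{2/3})$, $\chi$ is a constant, and

$$\sigma\sqrt{2\rho}=\kappa\rho^2=\chi d^{1/3}.\tag{1}$$

**Lemma 3.1.** *Every online policy satisfies $\mathbb E[L]\ge L_0$.*

*Proof.* Call a symbol *open* unless it is one of the $\Delta$ symbols following the completion of a round $t<T$. Exactly $S_0$ symbols are open, and whether a symbol is open is known before its channels are seen. Therefore $\mathbb E\sum_{s\text{ open}}\xi_s=S_0\bar\xi$.

Let $o_{m,s}$ indicate that RB $(m,s)$ goes to FL. Define the *excess* of symbol $s$ by

$$e_s=\xi_s+\sum_mo_{m,s}(c_{m,s}-\lambda)=\sum_m\big[o_{m,s}(c_{m,s}-\lambda)^++(1-o_{m,s})(\lambda-c_{m,s})^+\big].$$

Then $e_s\ge0$, and summing over the open symbols gives

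$$\mathbb E[L]=L_0+\mathbb E\sum_{s\text{ open}}e_s.\tag{2}$$

This proves the lemma. ∎

Identity (2) also holds when the open symbols are a fixed set of size $S_0$ that contains all FL transmissions.

We next describe the offline problem. A *partition* is an integer vector $x$ with $x_0=0$, $x_T=S_0$ and $x_t-x_{t-1}\ge d/M$. Its $T$ windows and $T-1$ pauses are

$$I_t=(x_{t-1},x_t]+(t-1)\Delta,\qquad P_t=(x_t,x_t+\Delta]+(t-1)\Delta.$$

Sets $\Phi_t$ of size $d$ form a schedule exactly when they lie in the respective windows of some partition. For a given partition, it is best to take the $d$ cheapest RBs of each window.

Let $n_I(y)$ count the RBs in $I$ with cost at most $y$. The $d$ smallest costs in $I$ sum to

$$\max_z\Big[dz-\sum_{s\in I}\sum_m(z-c_{m,s})^+\Big]=d\lambda-\sum_{s\in I}\xi_s+\mathcal E(I),$$

where

$$\mathcal E(I)=\max_z\int_\lambda^z\big(d-n_I(y)\big)\,dy.$$

Since $\sum_{s\le S}(\xi_s-\bar\xi)$ has mean zero, it follows that

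$$L_0-\mathbb E[L_{\rm off}]=\mathbb E[Y],\qquad Y=\max_x\Big[\sum_{t<T}\sum_{s\in P_t}(\bar\xi-\xi_s)-\sum_{t\le T}\mathcal E(I_t)\Big].\tag{3}$$

The first term rewards pauses placed where cheap RBs are scarce. The next lemma shows that the second term penalizes windows whose length differs from $w$.

**Lemma 3.2.** *For every $\varepsilon\in(0,1)$ there are constants $\eta\in(0,1-p)$, $\gamma>0$ and $C$ such that, for large $d$, the following holds with probability at least $1-S^{-5}$. Every interval $I$ of symbols with $|I|=w+v\ge d/M$ satisfies*

$$\Big|\mathcal E(I)-\frac\kappa2v^2\Big|\le\varepsilon\frac\kappa2v^2+C\ln S\quad\text{if }|v|\le\eta w,\tag{4}$$

$$\mathcal E(I)\ge2\gamma|v|\quad\text{if }|v|>\eta w.\tag{5}$$

*Proof.* See Appendix A. ∎

This leads to the following Gaussian model.

**Definition 2** (Elastic chain). For $r\in(0,\infty]$, let $X_1,X_2,\dots$ be independent continuous centered Gaussian processes on $\mathbb R$ with

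$$X_t(0)=0,\qquad \operatorname{Var}\big(X_t(y)-X_t(y')\big)=\min\{|y-y'|,r\}.$$

For $h\in\mathbb R^{T+1}$ with $h_0=h_T=0$, put $X(h)=\sum_{t=1}^{T-1}X_t(h_t)$ and $D(h)=\frac12\sum_{t=1}^T(h_t-h_{t-1})^2$. Define

$$B_U(T,r)=\mathbb E\max_{\|h\|_\infty\le U}\big[X(h)-D(h)\big].$$

We write $B(T,r)=B_\infty(T,r)$ and $A(T)=B(T,\infty)$.

For finite $r$, one may take $X_t(y)=[W_t((y,y+r])-W_t((0,r])]/\sqrt2$ with independent two-sided Brownian motions $W_t$. For $r=\infty$, $X_t$ is itself a two-sided Brownian motion, which is the model of [13]. It is known that $\mathbb E\max_y[W(y)-y^2/2]=0.99619\ldots$ [18]. By Brownian scaling, $A(2)=\mathbb E\max_y[W(y)-y^2]\approx0.7907$.

**Lemma 3.3.** *The limit $a^*=\lim_{T\to\infty}A(T)/(T\ln T)$ exists and satisfies $0.05\le a^*<0.571$. Along any sequence with $T\ge2$, $U\to\infty$ and $r=O(U)$, we have $B_U(T,r)\sim B(T,r)$. Moreover:*

1. *If $r\to0$, then $B(T,r)\sim(T-1)\sqrt{\tfrac34r\ln(1/r)}$.*
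2. *If $r=\Theta(1)$, then $B(T,r)=\Theta(T)$.*
3. *If $r\to\infty$ and $T$ is fixed, then $B(T,r)\to A(T)$.*
4. *If $r\to\infty$ and $T\to\infty$, then $B(T,r)\sim a^*T\ln\min\{T,r\}$.*

*Proof.* See Appendix B. ∎

### B. Regret Result

**Theorem 3.1.** *Under Assumptions 1 and 2, with $r=\min\{\Delta,4w\}/\rho$,*

$$\mathrm{Reg}^*\sim L_0-\mathbb E[L_{\rm off}]\sim\chi\,d^{1/3}B(T,r).$$

*Moreover, $\mathrm{Reg}^*/(T\ln d)\to\infty$.*

*Proof.* See Appendix C. ∎

The following corollary makes the dependence on $T$ and $\Delta$ explicit.

**Corollary 3.1.** *Let $\Lambda=\min\{\Delta,d\}/d^{2/3}$. Under Assumptions 1 and 2:*

1. *If $\Lambda\to0$, then $\mathrm{Reg}^*\sim\sigma(T-1)\sqrt{\Delta\ln(d/\Delta^{3/2})}$.*
2. *If $\Lambda=\Theta(1)$, then $\mathrm{Reg}^*=\Theta(Td^{1/3})$.*
3. *If $\Lambda\to\infty$ and $T$ is fixed, then $\mathrm{Reg}^*\sim\chi A(T)\,d^{1/3}$.*
4. *If $\Lambda\to\infty$ and $T\to\infty$, then $\mathrm{Reg}^*\sim a^*\chi\,Td^{1/3}\ln\min\{T,\Lambda\}$.*

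*Proof.* We have $r=\Theta(\Lambda)$, so Lemma 3.3 applies. In the first case, (1) gives $\chi d^{1/3}\sqrt r=\sigma\sqrt{2\Delta}$, and $\frac32\ln(1/r)\sim\ln(d/\Delta^{3/2})$. ∎

**Remark 3.1.** The exponents have a simple heuristic explanation. Moving one long pause by $u$ symbols changes the reward by order $\sqrt u$ and costs order $u^2/d$. These balance at $u\approx d^{2/3}$, with gain $d^{1/3}$, as in cube-root asymptotics in statistics [19]. Moving $\ell$ consecutive pauses together balances at $u\approx\ell d^{2/3}$, again with gain $d^{1/3}$ per round. Every scale $\ell$ contributes equally until the shift exceeds the length of a pause or of a window. By Lemma 3.1, an online policy collects none of these gains.

## IV. Online Subcarrier Allocation with Pauses

In this section, we give an algorithm that attains the least regret. We then compare it with the rule of [1].

### A. Window-Based Online Subcarrier Allocation

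The algorithm fixes the pauses in advance. Within each window, it uses the budget-ratio threshold known from [5]–[7]. Let $\eta_0=\frac12\min\{p,1-p\}$.

> **Algorithm 1.** Use the partition $x_t=\lfloor tw\rfloor$. At each symbol of a window, let $j$ be the number of symbols left in the window, including the current one. Let $b$ be the number of RBs that the round still needs, and set $p_j=b/(Mj)$.
>
> 1. While $j\ge1/\eta_0$ and $|p_j-p|\le\eta_0$, give FL every RB with cost at most $F^{-1}(p_j)$.
> 2. From the first violation until the end of the window, give FL $\min\{M,b\}$ RBs per symbol.
>
> All other RBs go to the strongest IT device.

The complexity is $O(MSN)$, the same as in [1].

### B. Performance Analysis

**Proposition 4.1.** *Under Assumption 1 and for large $d$, Algorithm 1 always produces a schedule and satisfies $\mathbb E[L]\le L_0+CT\ln d$.*

*Proof.* See Appendix D. ∎

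By Theorem 3.1, its regret is $(1+o(1))\mathrm{Reg}^*$ under Assumptions 1 and 2.

We now adapt the *fixed-threshold rule* of [1] to pauses. It pauses for $\Delta$ symbols after each round except the last. At an open symbol in round $t$, let $b$ be the remaining need of the round, and let $j$ be the number of open symbols left in the horizon, including the current one. If

$$j>\lceil b/M\rceil+(T-t)\lceil d/M\rceil,\tag{6}$$

the rule gives FL the RBs with cost at most $\lambda$, up to $b$ of them. Otherwise the symbol is *forced*, and FL receives $\min\{M,b\}$ RBs.

**Proposition 4.2.** *Under Assumptions 1 and 2 and for large $d$, the fixed-threshold rule always produces a schedule and satisfies $\mathbb E[L]-L_0=O(\sqrt{dT}+T)$. If $T\le d$, then $\mathbb E[L]-L_0=\Theta(\sqrt{dT})$.*

*Its regret is $(1+o(1))\mathrm{Reg}^*$ if and only if $\sqrt{dT}=o(\mathrm{Reg}^*)$. When $\Delta\ge d^{2/3+\epsilon}$ for a fixed $\epsilon>0$, this is equivalent to $T\ln^2d/d^{1/3}\to\infty$.*

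*Proof.* See Appendix E. ∎

For example, with a fixed number of long pauses, Algorithm 1 lowers the regret from order $d^{1/2}$ to order $d^{1/3}$. With $T\ge d^{1/3}$ and $\Delta\ge d^{2/3+\epsilon}$, no online policy improves even the leading constant of the fixed-threshold rule.

**Remark 4.1.** The regret is a second-order term in the rate. By the results above, the best online and offline expected rates both equal

$$\mathbb E[c_{1,1}]-\frac{S_0}SH(p)+O(d^{-2/3}\ln d).$$

The pauses also change the first-order term. The closed-form rate in [1] equals $\mathbb E[c_{1,1}]-H(pS_0/S)$. Since $H$ is strictly convex and $H(0)=0$, this exceeds the offline rate by a positive constant in the limit whenever $S_0/S$ converges to a point of $(0,1)$.

## V. Numerical Examples

The values below are computed from formulas. We report no simulations.

*A single pause.* The proofs use only that the cost vectors are i.i.d. with finite variance, that their common marginal density is bounded and is continuous and positive inside its interval of support, and that the two variances in Section III-A are positive. They therefore cover the classical multi-secretary problem with $M=1$ and costs uniform on $[0,1]$. For $p=1/2$, we have $\sigma^2=5/192$ and $\chi\approx0.279$. One pause of length $\Delta\gg d^{2/3}$ after the first $d$ of $2d$ selections raises the least regret from $\Theta(\ln d)$ to about $0.22\,d^{1/3}$.

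*The setting of [1].* The experiments in [1] use $d=610$, $M=512$ and $S=2000$. For the target accuracy $0.36$, the formula for the number of rounds in [1], with the constants reported there, gives $T=1141$. Each round spans at least two symbols. A schedule therefore needs at least $2282$ symbols even when $\Delta=0$, so the ordering constraint is already binding in that experiment. Our asymptotic formulas concern larger models, with $d\gg M$.

## VI. Conclusions

We added the time needed for local computation to the CFLIT allocation problem and found the least online regret, with its leading constant, for i.i.d. fading under Assumptions 1 and 2. To leading order, the whole advantage of knowing future channels lies in the placement of the pauses. A simple windowed rule is asymptotically optimal. The fixed threshold of [1], adapted to pauses, is also asymptotically optimal once the number of rounds is large enough.

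Several questions remain open. Our results do not cover $\Delta=O(\ln d)$, a number of subcarriers that grows with $d$, or fading that is correlated in time. It would also be useful to know how much of the regret a finite channel prediction horizon removes. Finally, we have only bounds on the constant $a^*$.

## Appendix A: Proof of Lemma 3.2

The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that the empirical distribution function of $n$ i.i.d. samples deviates from $F$ by more than $y$ in supremum norm with probability at most $2e^{-2ny^2}$. Apply it to each subcarrier and each of the at most $S^2$ intervals. With probability at least $1-2MS^{-6}$, all intervals satisfy

$$\sup_y\big|n_I(y)-M|I|F(y)\big|\le\zeta_I:=2M\sqrt{|I|\ln S}.$$

Since $d=pMw$, this gives

$$d-n_I(y)=-pMv-M|I|\big(F(y)-p\big)+\mathrm{err}(y),\qquad|\mathrm{err}(y)|\le\zeta_I.\tag{7}$$

Suppose that $|v|\le\eta w$ with $\eta$ small. For large $d$, we have $pM|v|+\zeta_I\le3\eta M|I|$. By the sign of (7), the maximum defining $\mathcal E(I)$ is attained in $J=\{z:|F(z)-p|\le3\eta\}$.

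The density $f$ is continuous at $\lambda$, and $\zeta_I|z-\lambda|\le\eta Mwf(\lambda)(z-\lambda)^2+C\ln S$. Hence, for $z\in J$, the integral $\int_\lambda^z(d-n_I(y))\,dy$ lies between the two functions

$$-pMv(z-\lambda)-\tfrac12(1\pm\omega)Mwf(\lambda)(z-\lambda)^2\mp C\ln S,$$

where $\omega\to0$ as $\eta\to0$. Their maximizers lie in $J$ for small $\eta$, and their maxima are $\kappa v^2/(2(1\pm\omega))\mp C\ln S$. Choosing $\eta$ small enough proves (4).

Now suppose that $|v|>\eta w$. Then $|I|\le(1+1/\eta)|v|$ and $\zeta_I=o(|v|)$ uniformly. Taking $z=\lambda-y_0\operatorname{sgn}v$ gives

$$\mathcal E(I)\ge y_0\Big(pM|v|-\tfrac12M|I|y_0\sup f-\zeta_I\Big).$$

A sufficiently small constant $y_0>0$ yields (5). ∎

## Appendix B: Proof of Lemma 3.3

We use three standard facts. They extend from finite index sets to the processes below by taking limits over finite subsets.

- *Comparison* (Sudakov–Fernique with general means [21]). If two Gaussian vectors $G,G'$ have the same mean vector and $\operatorname{Var}(G_i-G_j)\le\operatorname{Var}(G'_i-G'_j)$ for all $i,j$, then $\mathbb E\max_iG_i\le\mathbb E\max_iG'_i$.
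- *Concentration* [22]. If $G$ is the maximum of jointly Gaussian variables with variances at most $V$, then $\operatorname{Var}G\le V$ and $\mathbb Ee^{\beta(G-\mathbb EG)}\le e^{\beta^2V/2}$.
- *Jensen's inequality.* For $\beta>0$,

$$\mathbb E\max_iG_i\le\beta^{-1}\ln\sum_i\mathbb Ee^{\beta G_i}.\tag{8}$$

**Step 1: Basic properties.** Since $2\|h\|_\infty\le\sum_t|h_t-h_{t-1}|$, we have

$$\|h\|_\infty^2\le TD(h)/2.\tag{9}$$

In particular, $A(T)$ is finite. By comparison, $B_U(T,r)$ is nondecreasing in $r$. It is nonnegative, because $h=0$ is allowed. It is superadditive in $T$, because we may pin the chain at an intermediate point. Also $B(2,r)>0$.

Substituting $h=\beta^{-2/3}h'$ gives

$$\mathbb E\max_{\|h\|_\infty\le U}\big[X(h)-\beta D(h)\big]=\beta^{-1/3}B_{\beta^{2/3}U}(T,\beta^{2/3}r).\tag{10}$$

**Step 2: Splitting scales.** We claim that, for positive integers $k$ and $\ell$,

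$$B(k\ell,r)\le kB(\ell,r)+\ell B(k,2r/\ell).\tag{11}$$

Write $h=g+\bar h$, where $\bar h$ linearly interpolates $h$ between multiples of $\ell$. Put $y_j=h_{j\ell}/\ell$. The increments of $g$ sum to zero on each block, so $D(h)=D(g)+\ell D(y)$.

The value $h_{j\ell}$ enters $\bar h$ at fewer than $2\ell$ sites, with weights summing to $\ell$. Since $z\mapsto\min\{|z|,r\}$ is subadditive,

$$\sum_t\min\{|h_t-h'_t|,r\}\le\sum_t\min\{|g_t-g'_t|,r\}+\ell^2\sum_j\min\{|y_j-y'_j|,2r/\ell\}.$$

By comparison, we may replace $X(h)$ by $X(g)+\ell\tilde X(y)$, where $\tilde X$ is an independent potential with parameter $2r/\ell$. The maximizations over $g$ and $y$ then separate. The vector $g$ consists of $k$ pinned chains of length $\ell$, which proves (11).

**Step 3: The constant $a^*$.** Let $\alpha(T)=A(T)/T$. With $r=\infty$, (11) gives $\alpha(k\ell)\le\alpha(k)+\alpha(\ell)$. Fix $\ell\ge2$, and let $T'$ be the least power of $\ell$ that is at least $T\ln T$. Superadditivity gives $\lfloor T'/T\rfloor A(T)\le A(T')$. Hence

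$$\alpha(T)\le(1+o(1))\,\alpha(T')\le(1+o(1))\frac{\alpha(\ell)}{\ln\ell}\ln T.$$

Therefore $\alpha(T)/\ln T$ converges to $a^*=\inf_{\ell\ge2}\alpha(\ell)/\ln\ell$. In particular, $a^*\le A(2)/(2\ln2)<0.571$.

For the lower bound we use tent functions, in the spirit of [15], [16]. Let $T=4^k$, and consider the 4-adic subintervals $I$ of $[0,T]$ with lengths $4,\dots,4^k$. Let $\phi_I(t)$ be the distance from $t$ to the complement of $I$, so that $\sum_t\phi_I(t)=|I|^2/4$. For $b>0$ and signs $\epsilon_I=\pm1$, put $h^\epsilon=b\sum_I\epsilon_I\phi_I$. The increment sequences of different tents are orthogonal, so $D(h^\epsilon)=kTb^2/2$.

Given $\epsilon$ and $\epsilon'$, let $\mathcal I$ be the family of maximal intervals whose signs differ. Since $\sum_{J\subsetneq I}|J|^2\le|I|^2/3$, the triangle inequality gives

$$\operatorname{Var}\big(X(h^\epsilon)-X(h^{\epsilon'})\big)=\|h^\epsilon-h^{\epsilon'}\|_1\ge\frac b3\sum_{I\in\mathcal I}|I|^2.$$

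Define $G(\epsilon)=\sqrt{b/8}\sum_I|I|\,z_{I,\epsilon[I]}$. Here $\epsilon[I]$ lists the signs of $I$ and its ancestors, and the $z$'s are independent standard normal variables. Then

$$\operatorname{Var}\big(G(\epsilon)-G(\epsilon')\big)\le2\cdot\frac b8\cdot\frac43\sum_{I\in\mathcal I}|I|^2=\frac b3\sum_{I\in\mathcal I}|I|^2.$$

Choose the signs greedily from the largest interval downward. Each choice selects the larger of two fresh standard normals, whose mean is $1/\sqrt\pi$. Comparison now gives

$$A(T)\ge kT\Big(\sqrt{b/(8\pi)}-b^2/2\Big).$$

With $b=0.215$, this yields $a^*\ge0.06937/\ln4>0.05$.

**Step 4: Truncation.** We claim that

$$B_U(\ell,r)\ge B(\ell,r)-3\ell^2/U\qquad\text{if }U^2\ge4\ell B(\ell,r).\tag{12}$$

For $i\ge0$, let $D_i=2^{i+1}U^2/\ell$ and $m_i=\max_{D(h)\le2D_i}X(h)$. By (9), $D(h)\le D_0$ implies $\|h\|_\infty\le U$. The restricted maximum is nonnegative, so

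$$B(\ell,r)\le B_U(\ell,r)+\sum_{i\ge0}\mathbb E(m_i-D_i)^+.$$

By (10) with $\beta=1/4$, we have $\mathbb Em_i\le4^{1/3}B(\ell,r)+D_i/2\le3D_i/4$. By concentration and (9), $\operatorname{Var}m_i\le\ell\sqrt{\ell D_i}$. The inequality $(z-D_i/4)^+\le z^2/D_i$ then gives $\mathbb E(m_i-D_i)^+\le\ell^{3/2}D_i^{-1/2}$. Summing over $i$ proves (12).

**Step 5: A bound for finite $r$.** Write $h_t=rj_t+z_t$ with $j_t\in\mathbb Z$ and $z_t\in[0,r)$. Then

$$\min\{|h_t-h'_t|,r\}\le r\mathbf 1\{j_t\ne j'_t\}+|z_t-z'_t|.$$

By comparison, we may replace $X_t(h_t)$ by $\sqrt{r/2}\,G_{t,j_t}+W_t(z_t)$, with independent standard normals $G_{t,j}$ and Brownian motions $W_t$. Each Brownian term has expected maximum at most $\sqrt r$.

We have $|h_t-h_{t-1}|\ge r(|j_t-j_{t-1}|-1)^+$. Discard the last term of $D(h)$, apply (8), and sum over the $T-1$ increments of $j$. For every $\beta>0$, this gives

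$$B(T,r)\le(T-1)\Big[\sqrt r+\frac{\beta r}4+\frac1\beta\ln\Big(3+\sqrt{\frac{2\pi}{\beta r^2}}\Big)\Big].\tag{13}$$

**Step 6: Conclusion.** By passing to subsequences, it suffices to treat four cases.

*(a) $r\to0$.* Taking $\beta=\sqrt{3\ln(1/r)/r}$ in (13) gives the upper bound in item 1. For the lower bound, restrict each $h_t$ to $\{0,r,\dots,(J-1)r\}$ with $J=\lfloor r^{-3/4}\rfloor$. Then $\|h\|_\infty\le r^{1/4}\le U$ and $D(h)\le T\sqrt r/2$. On this grid, $X_t$ has the same increments in law as $J$ independent $\mathcal N(0,r/2)$ variables. Its expected maximum is $(1+o(1))\sqrt{r\ln J}$, which matches the upper bound.

*(b) $T$ is fixed and $r$ is bounded away from zero.* Here $B(T,r)$ is bounded above and away from zero, so (12) gives $B_U\sim B$. If $r\to\infty$, then

$$A(T)\ge B(T,r)\ge B_{r/2}(T,r)=B_{r/2}(T,\infty)\to A(T).$$

*(c) $T\to\infty$ and $r=\Theta(1)$.* Superadditivity and (13) give $B(T,r)=\Theta(T)$. Fix $\ell$ and put $k=\lceil T/\ell\rceil$. By (12), $B_U(T,r)\ge\lfloor T/\ell\rfloor(B(\ell,r)-o(1))$. Together with (11), this gives

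$$B(T,r)-B_U(T,r)\le\ell B(k,2r/\ell)+o(T).$$

By the upper bound in case (a), $\sup_kB(k,2r/\ell)/k\to0$ as $\ell\to\infty$. Hence $B-B_U=o(T)$.

*(d) $T\to\infty$ and $r\to\infty$.* Let $m=\min\{T,r\}$. If $T\le r\ln r$, then $B(T,r)\le A(T)\sim a^*T\ln m$. Otherwise, take $\ell=\lceil r\rceil$ and $k=\lceil T/\ell\rceil$. Then (11) and (13) give

$$B(T,r)\le kA(\ell)+\ell B(k,2)=(a^*+o(1))T\ln m.$$

For the lower bound, take $\ell=\lfloor m/\ln m\rfloor$ and $U'=\min\{U,r/2\}$. Since $m=O(U')$, (12) applies to the Brownian chain of length $\ell$ and gives

$$B_U(T,r)\ge\lfloor T/\ell\rfloor B_{U'}(\ell,\infty)\ge\lfloor T/\ell\rfloor\big(A(\ell)-o(\ell)\big)\sim a^*T\ln m.$$

This completes the proof. ∎

## Appendix C: Proof of Theorem 3.1

Fix $\varepsilon\in(0,1)$, and take $\eta$ and $\gamma$ from Lemma 3.2. Constants may depend on $\varepsilon$. For a partition $x$, write $v_t=|I_t|-w$, so that $\sum_tv_t=0$.

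**Step 1: Gaussian approximation.** We use the Komlós–Major–Tusnády theorem [23]. It couples the first $S$ partial sums of bounded, centered i.i.d. variables of variance $\sigma^2$ with $\sigma W$, for a standard Brownian motion $W$. The maximal error exceeds $C_1\ln S+y$ with probability at most $C_2e^{-C_3y}$, where the positive constants depend only on the common law.

Combine this with Lemma 3.2, Gaussian tail bounds and the reflection principle. We obtain an event $\Omega$ of probability at least $1-S^{-4}$ on which (4) and (5) hold and

$$\max_{j\le S}\Big|\sum_{s\le j}(\bar\xi-\xi_s)-\sigma W(j)\Big|\le C\ln S,\tag{14}$$

$$|W(y)-W(y')|\le C\sqrt{(1+|y-y'|)\ln S}\qquad\text{for all }y,y'\in[0,S].\tag{15}$$

On $\Omega$, the reward in (3) equals $\sigma\sum_tW(P_t)+O(T\ln S)$, uniformly over partitions.

Below we bound $Y$ on $\Omega$ by maxima of Gaussian processes. Each of these maxima is at most $CT(1+\max_{[0,S]}|W|)$ in absolute value, and $|Y|\le CS+\sum_{m,s}c_{m,s}$. All these variables have second moment $O(S^3)$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(1)$ to their expectations.

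**Step 2: Lower bound on $\mathbb E[Y]$.** Let $U=\eta w/(4\rho)$. For $\|h\|_\infty\le U$, set $x_t=\lfloor tw+\rho h_t\rfloor$. Then $|v_t|\le\eta w$ for large $d$, and $x$ is a partition because $\eta<1-p$. Rounding changes each $\kappa v_t^2$ by $O(1)$.

Let $P_t^0=(tw+(t-1)\Delta,\,tw+t\Delta]$. By (4), (14) and (15), on $\Omega$,

$$Y\ge\max_{\|h\|_\infty\le U}\Big[\sigma\sum_{t<T}W(P_t^0+\rho h_t)-(1+\varepsilon)\kappa\rho^2D(h)\Big]-CT\ln S.$$

The regions swept by different pauses are disjoint. Hence the processes $y\mapsto\sigma[W(P_t^0+\rho y)-W(P_t^0)]$, $|y|\le U$, are independent. Their increments have variance

$$2\sigma^2\min\{\rho|y-y'|,\Delta\}=2\sigma^2\rho\min\{|y-y'|,r\},$$

where we used $\rho|y-y'|\le4w$. The terms $W(P_t^0)$ have mean zero. By (1), (10) and monotonicity in $U$ and $r$,

$$\mathbb E[Y]\ge(1+\varepsilon)^{-1/3}\chi d^{1/3}B_U(T,r)-CT\ln S.\tag{16}$$

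**Step 3: Upper bound on $\mathbb E[Y]$.** We must now allow all partitions, including those with very uneven windows. Call window $t$ *regular* if $|v_t|\le\eta w$. The *pattern* $\mathcal P$ of a partition lists the indices and lengths of its irregular windows. Let $k(\mathcal P)$ be their number. At most $S^{2k}$ patterns have $k(\mathcal P)=k$.

Define

$$Z(x)=\begin{cases}\sigma\sum_{t<T}W(P_t),&\Delta\le4w,\\[2pt] -\sigma\sum_{t\text{ regular}}W(I_t),&\Delta>4w.\end{cases}$$

Put $Z_0=0$ in the first case and $Z_0=\sigma W(S)$ in the second. We have $\sum_tW(P_t)=W(S)-\sum_tW(I_t)$. By (15), every irregular window satisfies $\sigma|W(I_t)|\le\gamma|v_t|$ for large $d$. So in both cases, on $\Omega$,

$$Y\le Z_0+\max_{\mathcal P}\big[G_{\mathcal P}-\gamma\eta w\,k(\mathcal P)\big]+CT\ln S,\tag{17}$$

where

$$G_{\mathcal P}=\max_{x\text{ with pattern }\mathcal P}\Big[Z(x)-(1-\varepsilon)\frac\kappa2\sum_{t\text{ regular}}v_t^2\Big].$$

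Fix a pattern. The number $\bar v=\frac1T\sum_{t\text{ regular}}v_t$ depends only on the pattern, because $\sum_tv_t=0$. Associate with $x$ the chain $h$ given by $h_0=0$ and

$$\rho(h_t-h_{t-1})=v_t\mathbf 1\{t\text{ regular}\}-\bar v.$$

Then $h_T=0$ and $2\rho^2D(h)\le\sum_{t\text{ regular}}v_t^2$. For two partitions with this pattern, $\delta_t:=x_t-x'_t$ equals $\rho(h_t-h'_t)$.

The variance of $W(Q)-W(Q')$ is the length of the symmetric difference $Q\triangle Q'$. For pauses, $|P_t\triangle P'_t|=2\min\{|\delta_t|,\Delta\}$. Regular windows have length at most $2w$, so they satisfy

$$|I_t\triangle I'_t|\le\min\{|\delta_{t-1}|,4w\}+\min\{|\delta_t|,4w\}.$$

The symmetric difference of two unions lies in the union of the symmetric differences. In both cases, therefore,

$$\operatorname{Var}\big(Z(x)-Z(x')\big)\le2\sigma^2\rho\sum_t\min\{|h_t-h'_t|,r\}.$$

Comparison, (1) and (10) give $\mathbb EG_{\mathcal P}\le(1-\varepsilon)^{-1/3}\chi d^{1/3}B(T,r)$ for every pattern.

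It remains to maximize over patterns. In both cases, $\operatorname{Var}Z(x)\le4\sigma^2wT$. Apply concentration and (8) with $\beta=3\ln S/(\gamma\eta w)$. The expected maximum in (17) is at most

$$\max_{\mathcal P}\mathbb EG_{\mathcal P}+2\beta\sigma^2wT+\frac1\beta\ln\sum_{k\ge0}S^{2k}S^{-3k}.$$

The second term is $O(T\ln S)$. The third is $O(1)$, since $w\le S$. As $\mathbb EZ_0=0$, we conclude that

$$\mathbb E[Y]\le(1-\varepsilon)^{-1/3}\chi d^{1/3}B(T,r)+CT\ln S.\tag{18}$$

**Step 4: Conclusion.** We have $U=\Theta(d^{1/3})$ and $r\le16U/\eta$. Lemma 3.3 therefore gives $B_U(T,r)\sim B(T,r)$.

We next check that $T\ln S=o(d^{1/3}B(T,r))$. Along subsequences where $r$ is bounded away from zero, $B(T,r)\ge\lfloor T/2\rfloor B(2,r)$ is at least a constant times $T$. Along subsequences where $r\to0$, the ratio $d^{1/3}B(T,r)/T$ has order $\sqrt{\Delta\ln(d/\Delta^{3/2})}$. This is at least $\sqrt{\Delta\ln d/2}$ if $\Delta\le d^{1/3}$, and eventually at least $d^{1/6}$ otherwise. In every case it dominates $\ln S$, by Assumption 2.

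Since $\varepsilon$ was arbitrary, (3), (16) and (18) give $L_0-\mathbb E[L_{\rm off}]\sim\chi d^{1/3}B(T,r)$. Finally, Lemma 3.1 and Proposition 4.1 show that

$$0\le\mathrm{Reg}^*-\big(L_0-\mathbb E[L_{\rm off}]\big)\le CT\ln d.$$

This proves the theorem. ∎

## Appendix D: Proof of Proposition 4.1

Consider one window. Its initial ratio is $p+O(1/w)$, so the algorithm starts in its first phase for large $d$. In that phase, $\eta_0\le p_j\le1-\eta_0$ and $j\eta_0\ge1$. Hence $M\le b\le M(j-1)$. The algorithm therefore never exceeds the need of the round, and the remaining symbols can always meet that need.

If $k$ RBs are selected in a first-phase step, then

$$p_{j-1}-p_j=\frac{Mp_j-k}{M(j-1)}.$$

This increment has conditional mean zero and absolute value at most $1/(j-1)$. Let $\tilde p_j$ be the ratio frozen at the first violation. Orthogonality of martingale increments gives

$$\mathbb E(\tilde p_j-p)^2\le C/j.\tag{19}$$

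The conditional mean excess of a first-phase step is

$$M\int_p^{p_j}\big(F^{-1}(y)-\lambda\big)\,dy\le C(p_j-p)^2,$$

because $F^{-1}$ is Lipschitz on $[\eta_0,1-\eta_0]$. By (19), these steps contribute $O(\ln d)$ in total.

Let $\nu$ be the number of symbols left at the first violation. For $j\ge1/\eta_0$, the event $\nu\ge j$ implies $|\tilde p_j-p|>\eta_0$. By (19), it has probability at most $C/j$, so $\mathbb E\nu=O(\ln d)$. Whether a symbol belongs to the second phase is known before its channels are seen. Its conditional mean excess is at most $M\,\mathbb E|c_{1,1}-\lambda|$.

Each window thus has expected total excess $O(\ln d)$. Identity (2), with the windows as the open symbols, proves the claim. ∎

## Appendix E: Proof of Proposition 4.2

The difference between the two sides of (6) is initially nonnegative for large $d$. It falls by at most one in an unforced symbol, and it stays at zero in forced symbols. Hence the rule always produces a schedule.

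Whether a symbol is open is known in advance, so the cost vectors of successive open symbols are i.i.d. Call an RB *cheap* if its cost is at most $\lambda$. Let $K_i$ count the cheap RBs in the first $i$ open symbols, and put $V=\max_{i\le S_0}|K_i-pMi|$. Doob's inequality gives $\mathbb EV\le C\sqrt{S_0}$. Recall that $pMS_0=dT$.

*Upper bound.* Suppose that forcing starts with $j$ open symbols left. The total remaining need is then at least $Mj-MT$. Before that time, cheap RBs are declined only in the last symbol of a round, so FL has received at least $K_{S_0-j}-MT$ RBs. Therefore

$$dT\ge K_{S_0-j}+Mj-2MT,\tag{20}$$

which gives $(1-p)Mj\le V+2MT$.

If instead no symbol is forced and training ends with $j$ open symbols left over, then $K_{S_0-j}\ge dT$. This gives $pMj\le V$.

Forced and leftover symbols are known in advance, and each has conditional mean excess at most $C$. All other open symbols have zero excess, except for at most $T$ that end a round. Each of those has excess at most $M\lambda$. By (2), $\mathbb E[L]-L_0\le C(\sqrt{dT}+T)$.

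*Lower bound.* Let $T\le d$ and $i_0=\lceil\sqrt{S_0}\rceil$. Consider the event $K_{S_0-i_0}\ge dT+3MT$. Its threshold exceeds the mean by $pMi_0+3MT=O(\sqrt{S_0})$. By the central limit theorem, its probability is bounded away from zero.

On this event, (20) fails for every $j$, since $K_{S_0-j}+Mj\ge K_{S_0}\ge dT+3MT$. So no symbol is forced. At most $MT$ cheap RBs are declined during training, so at least $i_0$ open symbols are left over. The expected number of leftover symbols is thus at least a constant times $\sqrt{S_0}$. Each has conditional mean excess $\bar\xi>0$, and (2) gives the lower bound of order $\sqrt{dT}$.

*Optimality criterion.* By Theorem 3.1, the regret of the rule is $(1+o(1))\mathrm{Reg}^*+\mathbb E[L]-L_0$, and $T=o(\mathrm{Reg}^*)$. For $T\le d$, the two bounds above give the stated criterion. For $T>d$, both $\sqrt{dT}$ and $\mathbb E[L]-L_0$ are $O(T)$, so both sides of the equivalence hold.

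If $\Delta\ge d^{2/3+\epsilon}$, then $\ln\Lambda=\Theta(\ln d)$. By Corollary 3.1, the criterion becomes $\sqrt T\ln\min\{T,\Lambda\}/d^{1/6}\to\infty$. This implies $T\ln^2d/d^{1/3}\to\infty$, since $\Lambda\le d$. Conversely, the latter condition forces $\ln\min\{T,\Lambda\}=\Theta(\ln d)$, and the criterion follows. ∎
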